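# Exact minimax rates for testing independence against the multivariate likelihood ratio order, with known or unknown ordering of the categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is cross-classified by $d$ variables with $J$ categories each. Complete independence is tested against tables that are likelihood ratio ordered (MTP$_2$) and lie at total variation distance at least $\varepsilon$ from the product of their margins. For fixed error probabilities and $\varepsilon$ below a constant, we determine the necessary and sufficient sample size up to constant factors. It is $d^2/(\varepsilon^2\log^4d)$ when the categories have a known order, and $d^3/(\varepsilon^2\log^4d)$ when the direction of each scale is unknown. Both results hold for every $J\ge2$. When the orders are completely unknown and $J\le d^{9/10}$, the sample size is $d^3J/(\varepsilon^2\log^4d)$. The margins are arbitrary and unknown, and interactions of all orders are allowed. The upper bounds rest on a sharp entropy inequality for MTP$_2$ distributions and on a second-order inequality of Kahn–Kalai–Linial type.

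## 1 Introduction

We observe $n$ independent copies of $X=(X_1,\dots,X_d)$, with values in $\{1,\dots,J\}^d$, where $d,J\ge2$. In the ulcer data analysed by Martín, Mata and Pardo (2014) there are two variables, the severity of an operation and the extent of its side effects. A study that records many side effects separately produces a table whose $J^d$ cells are nearly all empty.

Let $P$ be the table of probabilities, $P_A$ its margin on a set $A$ of variables, and $P^\otimes=P_1\otimes\dots\otimes P_d$. The multivariate form of likelihood ratio ordering is multivariate total positivity of order two (MTP$_2$):
$$P(x)P(y)\le P(x\wedge y)P(x\vee y)\quad\text{for all }x,y.\tag{1}$$
We distinguish three states of knowledge about the categories:

- $\mathcal M_1$ is the set of tables satisfying (1).
- $\mathcal M_2$ is the set of tables satisfying (1) after some of the scales are reversed.
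- $\mathcal M_3$ is the set of tables satisfying (1) after the categories of each variable are permuted.

For $h=1,2,3$ the problem is
$$H_0:\ P=P^\otimes\qquad\text{versus}\qquad H_1:\ P\in\mathcal M_h,\quad d_{TV}(P,P^\otimes)\ge\varepsilon.\tag{2}$$
Here $d_{TV}$ is the total variation distance, that is, the phi-divergence with $\phi(x)=|x-1|/2$. Fix $\alpha\in(0,1/2)$. The *minimax separation* $\varepsilon_h^*$ is the infimum of those $\varepsilon$ for which some test of (2), possibly randomized, has both maximal error probabilities at most $\alpha$. We prove that, up to factors depending only on $\alpha$,
$$\varepsilon_h^*\asymp\min\Big\{1,\ \frac{\sqrt{D_h/n}}{\log^2d}\Big\},\qquad D_1=d^2,\quad D_2=d^3,\quad D_3=d^3J,\tag{3}$$
where $J\le d^{9/10}$ is assumed if $h=3$.

For two-way tables of fixed size, the chi-bar theory of the likelihood ratio test is due to Dykstra et al. (1995) and Dardanoni and Forcina (1998). Martín et al. (2014) extended it to phi-divergence statistics, and motivated their work by the power that such a strong order should provide. Bartolucci and Forcina (2000) treated binary multiway tables of fixed size. Formula (3) measures the gain in power when the table grows. Without any restriction, the required sample size is of order $J^{d/2}/\varepsilon^2$ (Acharya et al., 2015).

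Polynomial sample sizes are known for Ising models, which have binary variables and only pairwise interactions (Daskalakis et al., 2019). Leung and Drton (2018) studied tests based on sums of squared rank correlations. The closest nonparametric results concern uniformity on $\{0,1\}^d$. It was tested against monotone densities by Rubinfeld and Servedio (2009), and against densities monotone in unknown directions by Lee et al. (2026), with bounds that match up to logarithms. We borrow their use of random subcubes for lower bounds. Our entropy inequality builds on the influence theorem of Graham and Grimmett (2006).

Section 2 describes the model and Section 3 the test-statistics. The theorems are in Section 4. Section 5 examines weaker orders and other phi-divergences. The longer proofs are in the Appendix.

## 2 Modeling the order through loglinear models and scores

For a positive table, (1) says that all local log odds ratios of each pair of variables, given the remaining variables, are nonnegative. In the saturated loglinear model this is a linear system $\boldsymbol{R\theta}\ge\boldsymbol 0$, and $H_0$ is $\boldsymbol{R\theta}=\boldsymbol 0$. For $d=2$ these are the restrictions of Martín et al. (2014).

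We use the following facts (Karlin and Rinott, 1980). "Increasing" is always meant in the weak sense.

- **(P1)** MTP$_2$ is preserved by taking margins, restricting the values of variables, merging adjacent categories, and applying independent TP$_2$ kernels to the variables.
- **(P2)** An MTP$_2$ vector is associated: increasing functions of it have nonnegative covariance. The conditional expectation of an increasing function, given some of the coordinates, is increasing.
- **(P3)** If probability functions satisfy $p(x)q(y)\le p(x\wedge y)q(x\vee y)$ for all $x,y$, then there is a coupling of $X\sim p$ and $Y\sim q$ with $X\le Y$.

Kernels proportional to $t^{|x-y|}$, with $t\downarrow0$, show that positive tables are dense in each $\mathcal M_h$. Total variation, rejection probabilities and the covariances defined below are continuous in $P$. We may therefore assume that $P$ is positive when proving upper bounds.

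Let $V_1,\dots,V_d$ be independent uniform variables on $(0,1)$, used to break ties. Let $F_i$ be the distribution function of $X_i+V_i$, and put $U_i=F_i(X_i+V_i)$. Under (1), $U$ has uniform margins and a piecewise constant MTP$_2$ density $p$, with $\|p-1\|_1=2d_{TV}(P,P^\otimes)$.

For an integer $M\ge1$ define the scores
$$\psi_r(u)=\mathbf 1\{u>1-2^{-r}\}-\mathbf 1\{u\le2^{-r}\},\qquad s=\sum_{r=1}^Mr\,\psi_r .$$
Then $|s|\le M^2$, and $s(1-u)=-s(u)$ almost everywhere. Each moment of $s(U_i)$ is bounded uniformly in $M$. Put
$$\gamma_{ij}=\operatorname{Cov}(s(U_i),s(U_j)),\qquad\Gamma_i=\sum_{j\ne i}\gamma_{ij}.$$
For $P\in\mathcal M_2$ or $\mathcal M_3$, these quantities refer to an ordering in which (1) holds.

The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending at most on $\alpha$.

## 3 Test-statistics

Take $M=M_d=\max\{1,\lfloor(\log_2d)/200\rfloor\}$ and $n_0=\lfloor n/5\rfloor$. The first $n_0$ observations form a pilot sample, which determines features $\xi_i\in\mathbb R^m$.

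- For $h=1,2$, let $m=1$ and $\xi_i=s(\widehat F_i(X_i+V_i))$, where $\widehat F_i$ is the empirical version of $F_i$ in the pilot sample.
- For $h=3$, let $m=J$ and $q_{ia}=\widehat P_i(a)+1/(JM^4)$, where $\widehat P_i$ gives the pilot frequencies. If $X_i=a$, then $\xi_i$ is $q_{ia}^{-1/2}$ times the $a$-th unit vector.

The next $4n_0$ observations form $2n_0$ pairs. For each pair, let $Z_i=\xi_i-\xi_i'$ be the difference of the two features. Below, $A$ is a sufficiently large constant depending on $\alpha$.

**Algorithm 1 (known order).** For each pair compute $S=\sum_iZ_i$. Reject $H_0$ if at least one of the following occurs:

- (a) for some $i$, the average of $Z_i(S-Z_i)$ exceeds $Ad^{3/4}/\sqrt n$;
- (b) for some pair, $|S|$ exceeds $H=An^{1/20}\sqrt d$;
- (c) the average of $S^2-\sum_iZ_i^2$ exceeds $Ad/\sqrt n$.

**Algorithm 2 (unknown directions or orders).** For each pair compute the vector $W=(Z_i\otimes Z_j)_{i\ne j}$. Let $\overline W_1$ and $\overline W_2$ be its averages over the first and the last $n_0$ pairs. Reject $H_0$ if $\langle\overline W_1,\overline W_2\rangle>Adm/n$.

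For $h=3$, this is a split-sample form of the sum of the Pearson statistics of all two-way margins.

## 4 Minimax rates

Write $\operatorname{Ent}(v)=E[v\log v]-Ev\log Ev$. The first result extends the edge-isoperimetric inequality for increasing sets from product measures to MTP$_2$ measures, with the same constant. Only marginal distribution functions appear in the scores.

**Theorem 1.** *Let $x$ be a random vector with a positive MTP$_2$ density on $[0,1]^d$, constant on the cells of a finite grid, and with marginal distribution functions $G_j$. For every bounded increasing $v\ge0$,*
$$\operatorname{Ent}(v)\le\sum_{j=1}^d\operatorname{Cov}\big(v,\,-\log(1-G_j(x_j))\big).$$
*Equality holds if the coordinates are independent and $v$ is the indicator of an upper orthant.*

**Proof.** For $y$ uniform and $w=\mathbf 1\{y>t\}$, both $\operatorname{Ent}(w)$ and $\operatorname{Cov}(w,-\log(1-y))$ equal $-(1-t)\log(1-t)$. This also gives the equality case. Since Ent is convex and positively homogeneous, $\operatorname{Ent}(w)\le\operatorname{Cov}(w,-\log(1-y))$ for every bounded increasing $w\ge0$.

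Let $y_j$ be the conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$, evaluated at $x_j$. It is uniform and independent of those coordinates. By the chain rule for Ent and (P2),
$$\operatorname{Ent}(v)\le\sum_j\int_0^1\operatorname{Cov}(v,\mathbf 1\{y_j>t\})\,\frac{dt}{1-t}.$$

Fix $j$ and $t$. For $0\le k<j$, let $q_k$ be the conditional $t$-quantile of $x_j$ given $x_1,\dots,x_k$. Then $\{y_j>t\}=\{x_j>q_{j-1}\}$ and $\{G_j(x_j)>t\}=\{x_j>q_0\}$. It therefore suffices to show that
$$E[v;\,x_j>q_k]\le E[v;\,x_j>q_{k-1}],\qquad 1\le k<j.$$

Condition on $x_1,\dots,x_{k-1}$. Then $q_{k-1}$ is constant and $q_k$ increases with $x_k$. The events $E_+=\{q_{k-1}<x_j\le q_k\}$ and $E_-=\{q_k<x_j\le q_{k-1}\}$ have equal probability. In the coordinates $(x_k,x_j)$, every point of $E_+$ dominates every point of $E_-$. The conditional expectation of $v$ given these coordinates is increasing, so $E[v;E_+]\ge E[v;E_-]$. ∎

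The Lemma in Section A.1 gives the elementary bound $d_{TV}(P,P^\otimes)\lesssim\sum_i\Gamma_i$. The next theorem gains a squared logarithm when no variable carries a large share of this sum.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $P$ satisfy (1), let $M\ge1$ be an integer and let $g>0$. If $\sum_i\Gamma_i\le g$ and $\max_i\Gamma_i\le2^{-10M}g$, then*
$$d_{TV}(P,P^\otimes)\le Cg/M^2 .$$

The proof is in Section A.2.

**Corollary 3.** *Let $P\in\mathcal M_3$ and $M=M_d$, with $J$ arbitrary. Let $\chi^2_{ij}$ be the chi-square divergence of $P_{ij}$ from $P_i\otimes P_j$. Then, with absolute constants,*
$$d_{TV}(P,P^\otimes)\lesssim\frac d{\log^2d}\Big(\sum_{i\ne j}\gamma_{ij}^2\Big)^{1/2}\lesssim\frac d{\log^2d}\Big(\sum_{i\ne j}\chi_{ij}^2\Big)^{1/2}.$$

**Proof.** Put $g=d(\sum\gamma_{ij}^2)^{1/2}$. Then $\sum_i\Gamma_i\le g$ and $\Gamma_i\le g/\sqrt d$. Use Theorem 2 if $d\ge2^{200}$ and $g>0$, and the elementary bound otherwise. The Cauchy–Schwarz inequality gives $\gamma_{ij}^2\le(Es(U_i)^2)^2\chi_{ij}^2$. ∎

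**Theorem 4.** *Let $\alpha\in(0,1/2)$, $n\ge1$ and $d,J\ge2$. Then (3) holds for $h=1,2$. It holds for $h=3$ if $J\le d^{9/10}$. The constants depend only on $\alpha$.*

The upper bounds are proved in Section A.3 and the lower bounds in Section A.4.

## 5 Examples

**Weaker orders.** Under stochastic order or association, no sample size works for all $J$. Let $X_1$ be a fair $0$–$1$ variable and let $K$ be uniform on $\{0,\dots,m-1\}$, independently. For fixed $a_0,\dots,a_{m-1}\in\{1,\dots,m\}$, put
$$X_2=(m+1)K+a_K+X_1 .$$
The two rows are stochastically ordered. The pair is an increasing function of independent variables, hence associated. Since $X_2$ determines $X_1$, we have $d_{TV}(P,P^\otimes)=1/2$.

Now draw the $a_k$ independently and uniformly. Except with probability $n^2/m$, the sample contains no repeated value of $K$. Moreover, adding one changes the law of $a_k$ by $1/m$ in total variation. The averaged law of the sample is thus within $O(n^2/m)$ of a sample from a product table. For fixed $n$ and large $m$, no test succeeds.

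**Power divergences.** Let $d_\lambda$ be the Cressie–Read divergence used by Martín et al. (2014). For $-1<\lambda<0$ it satisfies $c_\lambda d_{TV}^2\le d_\lambda\le C_\lambda d_{TV}$. Under the assumptions of Theorem 4, a small fixed separation in $d_\lambda$ therefore also requires a sample size of exact order $D_h/\log^4d$.

For all other $\lambda$, no sample size works for all $J$. In a two-way table, put mass $1-a$ on one diagonal cell and $a/m$ on each of $m$ others. This table satisfies (1) and is within $a$ of a product table in total variation. However, $d_\lambda(P,P^\otimes)$ is infinite for $\lambda\le-1$, and tends to infinity with $m$ for $\lambda\ge0$.

## 6 Summary and conclusion

Under the multivariate likelihood ratio order, complete independence can be tested in total variation with a sample size polynomial in the number of variables. Theorem 4 gives its exact order. Not knowing the directions of the scales costs a factor $d$. Not knowing their orders costs a further factor $J$, at least when $J\le d^{9/10}$.

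The constants in the proofs are very large, and we make no claim about the performance of the algorithms in tables of moderate size. The null hypothesis is complete independence throughout. Homogeneity of treatments with mutually dependent responses is not covered.

## A Appendix

### A.1 Lemma

Put $c_{ij}(u,v)=\Pr(U_i\le u,U_j\le v)-uv$. For disjoint sets of variables, put $\beta(A,B)=d_{TV}(P_{A\cup B},P_A\otimes P_B)$.

*(i) If $p,q$ satisfy the condition in (P3), and $X\sim p$, $Y\sim q$ are independent, then*
$$d_{TV}(p,q)\le\sum_jE\operatorname{sgn}(Y_j-X_j).$$

*If $P$ satisfies (1), the following also hold.*

*(ii) $0\le c_{ij}\le\gamma_{ij}$, and $\beta(\{i\},B)\le8\sum_{j\in B}\gamma_{ij}$.*

*(iii) For every set $N$ of variables,*
$$d_{TV}(P,P^\otimes)\le d_{TV}(P_{N^c},P_{N^c}^\otimes)+8\sum_{i\in N}\Gamma_i,\qquad\beta(N,N^c)\le16\sum_{i\in N}\Gamma_i .$$

*(iv) If fixed distribution functions satisfy $\|\widehat F_i-F_i\|_\infty\le2^{-M-1}$, then the features $\xi_i=s(\widehat F_i(X_i+V_i))$ satisfy $\operatorname{Cov}(\xi_i,\xi_j)\ge\gamma_{ij}/4$.*

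Parts (i)–(iii) are in the tradition of the covariance bounds of Lebowitz (1972) and Newman (1980). The proof uses the classical device of duplicated variables.

**Proof.** (i) Condition on $X\wedge Y$ and $X\vee Y$. On the coordinates where they differ, let $\sigma_j=\operatorname{sgn}(Y_j-X_j)$, and write $Y=z(\sigma)$, $X=z(-\sigma)$. The law of $\sigma$ is $\nu(\sigma)\propto q(z(\sigma))p(z(-\sigma))$.

Two applications of the hypothesis show that the pair $\nu^-(\sigma)=\nu(-\sigma)$ and $\nu(\sigma)$ satisfies the condition in (P3). The resulting coupling gives $d_{TV}(\nu^-,\nu)\le\sum_jE_\nu\sigma_j$. Finally,
$$d_{TV}(p,q)\le d_{TV}(p\otimes q,q\otimes p)=E\,d_{TV}(\nu^-,\nu).$$

(ii) By (P2), $c_{ij}$ is nonnegative and concave in each argument. A nonnegative concave function $c$ on $[0,1]$ satisfies
$$c(u')\ge c(u)\min\{u'/u,\ (1-u')/(1-u)\}.\tag{4}$$
Hence $c_{ij}\le4c_{ij}(\frac12,\frac12)=\operatorname{Cov}(\psi_1(U_i),\psi_1(U_j))\le\gamma_{ij}$.

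Apply (i) to the conditional laws of $X_B$ at two independently drawn values of $U_i$. By convexity, $\beta(\{i\},B)\le\sum_{j\in B}\tau_{ij}$, where $\tau_{ij}$ is Kendall's tau. Moreover, $\tau_{ij}=4Ec_{ij}(U_i,U_j)+4\iint c_{ij}\le8\gamma_{ij}$.

(iii) Detach the variables of $N$ one at a time, using (ii). This gives $d_{TV}(P,P_N^\otimes\otimes P_{N^c})\le8\sum_{i\in N}\Gamma_i$. The same bound follows for $d_{TV}(P_N,P_N^\otimes)$ by taking a margin. The triangle inequality gives both claims.

(iv) The covariance $\gamma_{ij}$ is a positive combination of values of $c_{ij}$ at the levels $2^{-r}$ and $1-2^{-r}$. Using $\widehat F_i$ moves each level by at most $2^{-M-1}$. Apply (4) in both arguments. ∎

### A.2 Proof of Theorem 2

Since $d_{TV}(P,P^\otimes)\le\min\{1,8g\}$, we may assume that $M$ is large and $g\le M^2$. With $K=2^M$, we then have
$$0\le c_{ij}\le\gamma_{ij}\le K^{-9}.\tag{5}$$
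Let $p$ be the density of $U$. When $i$ is fixed, $p_x$ denotes the conditional density of the other coordinates given $U_i=x$. Norms refer to Lebesgue measure $Q$.

**Step 1: reduction to $K$ categories.** Divide $[0,1]$ into $K$ equal bins, and let $E_i$ average over the bins in coordinate $i$. We claim that
$$\|p-E_ip\|_1\lesssim\Gamma_i/M^2.\tag{6}$$

Let $\Delta_j(x,x')=E\operatorname{sgn}(Y'-Y)$, where $Y,Y'$ are independent and have the laws of $U_j$ given $U_i=x$ and $U_i=x'$. By convexity and Lemma (i),
$$\|p-E_ip\|_1\le4\sum_{j\ne i}\ \sum_{\text{bins }B}I_j(B),\qquad I_j(B)=K\iint_{x<x',\ x,x'\in B}\Delta_j(x,x')\,dx\,dx'.$$
Put $a=2^{-\lfloor M/2\rfloor}$, so that $Ka^2\ge1$. Let $m_j(x)=E[U_j\mid U_i=x]$, which is increasing, and let
$$\kappa_j(u)=\int_0^u(\tfrac12-m_j)=\int_0^1c_{ij}(u,v)\,dv .$$

The function $\Delta_j$ is antisymmetric and increases in its second argument. Also $\int_0^1\Delta_j(x,z)\,dz=1-2m_j(x)$. Therefore
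$$\sum_{B\subset[0,a]}I_j(B)\le\frac1{1-a}\int_0^a\!\!\int_a^1\Delta_j(x,z)\,dz\,dx=\frac{2\kappa_j(a)}{1-a}.$$
Likewise, the bins in $[1-a,1]$ contribute at most $2\kappa_j(1-a)/(1-a)$.

Now let $x\in[a,1-a]$, and write $p_{ij}$ for the density of $(U_i,U_j)$. For $y\ge1/2$, integrate
$$p_{ij}(x,y)\,p_{ij}(x',y')\le p_{ij}(x,y')\,p_{ij}(x',y)$$
over $x'\ge x$ and $y'\le1/2$. This gives $p_{ij}(x,y)\Pr(U_i\ge x,U_j\le\frac12)\le1$, so $p_{ij}(x,y)\le4/a$ by (5). The case $y<1/2$ is symmetric.

Thus the distribution function $F_Y$ of $Y$ is $(4/a)$-Lipschitz. Since $Y'$ is stochastically larger than $Y$ when $x'>x$,
$$\Delta_j(x,x')=2E[F_Y(Y')-F_Y(Y)]\le(8/a)\,(m_j(x')-m_j(x)).$$
The oscillation of $m_j$ on $(a,1-a)$ is at most $(\kappa_j(a)+\kappa_j(1-a))/a$. The middle bins therefore contribute at most $4(\kappa_j(a)+\kappa_j(1-a))/(Ka^2)$.

By (4), for $1\le r\le\lfloor M/2\rfloor$,
$$\kappa_j(a)+\kappa_j(1-a)\le4\big[c_{ij}(2^{-r},\tfrac12)+c_{ij}(1-2^{-r},\tfrac12)\big].$$
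Multiplying by $r$ and summing gives $\kappa_j(a)+\kappa_j(1-a)\lesssim\gamma_{ij}/M^2$. This proves (6).

The $E_i$ are contractions, so $\|p-E_1\cdots E_dp\|_1\lesssim g/M^2$. From now on we replace $p$ by $E_1\cdots E_dp$. This density is MTP$_2$ and has the same $\gamma_{ij}$. By (5), its bivariate marginal densities lie in $[1/2,2]$.

**Step 2: large relative differences.** Encode each bin by $M$ binary digits, as in Bourgain et al. (1992). Then $p$ is a function on $\{0,1\}^{dM}$. For a digit $b=(i,r)$, let $f^+$ and $f^-$ be the values of a function $f$ with that digit set to $1$ and to $0$. Put
$$D_bf=\frac{f^+-f^-}2,\qquad v_b=\frac{p^+-p^-}{p^++p^-},\qquad\delta=8K^{-9}g,\qquad\eta=K^{-4}g\le\tfrac12 .$$
We claim that
$$\|D_bp\|_1\le\delta,\qquad\sum_b\|D_bp\|_1\le8MKg,\qquad V:=\sum_b\big\|D_bp\;\mathbf 1\{|v_b|>\eta\}\big\|_1\lesssim\frac gM.\tag{7}$$

Fix the other digits of coordinate $i$. They determine two bins $x<x'$. The density $\mu=(p_x+p_{x'})/2$ is MTP$_2$, and its marginal densities lie in $[1/2,2]$. The function $v=v_b$ is increasing, with $E_\mu v=0$ and
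$$E_\mu|v|=d_{TV}(p_x,p_{x'})\le K\beta(\{i\},\{i\}^c)\le8K\Gamma_i .$$
This proves the first two claims.

Let $w=(v-\eta/2)_+$. Then $\mu(w>0)\le2\delta/\eta\le1/K$, and Jensen's inequality gives $\operatorname{Ent}_\mu(w)\ge E_\mu w\,\log K$.

Put $\ell(u)=\log(u/(1-u))$, and let $G_j$ be the marginal distribution functions of $\mu$. Both $v-w$ and $4\ell+\log(1-G_j)$ are increasing. Theorem 1 and association therefore give
$$\operatorname{Ent}_\mu(w)\le4\sum_{j\ne i}E_\mu[v\,\ell(U_j)].$$
Reversing all the scales gives the same bound for $(-v-\eta/2)_+$. With $\lambda_j(x)=E[\ell(U_j)\mid U_i=x]$, we obtain
$$E_\mu[\,|v|;\,|v|>\eta]\lesssim\frac1M\sum_{j\ne i}(\lambda_j(x')-\lambda_j(x)).$$
Let $\epsilon_r(u)=\pm1$ represent the $r$-th digit of $u$. Averaging over the other digits and summing over $b$ gives
$$V\lesssim\frac1M\sum_{i\ne j}\sum_{r=1}^M\int_0^1\epsilon_r\,\lambda_j .$$

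For every increasing function $f$ that is constant on bins,
$$\sum_r\int\epsilon_rf\le\int sf,\qquad\int\ell f\lesssim\int sf.\tag{8}$$
It suffices to check this for $f=\mathbf 1\{u>t\}$ with $t_*=\min\{t,1-t\}\ge2^{-M}$. In that case
$$\int\epsilon_rf\le\min\{t_*,2^{-r}\}=\int\psi_rf,\qquad\int\ell f\lesssim t_*\log(1/t_*)\lesssim\sum_{r\le M}\min\{t_*,2^{-r}\}.$$
Apply the first part of (8) to $\lambda_j$ and the second to $E[s(U_i)\mid U_j]$. Then $\sum_r\int\epsilon_r\lambda_j\le E[s(U_i)\ell(U_j)]\lesssim\gamma_{ij}$, which completes (7).

**Step 3: the second logarithm.** Talagrand (1994) proved that every real function on a discrete cube with the uniform measure satisfies
$$\operatorname{Var}f\lesssim\sum_b\frac{\|D_bf\|_2^2}{1+\log(\|D_bf\|_2/\|D_bf\|_1)}.$$
Separating the terms according to whether the ratio of norms exceeds $K$, we get
$$\operatorname{Var}f\lesssim\sum_b\big(M^{-1}\|D_bf\|_2^2+K^2\|D_bf\|_1^2\big).\tag{9}$$

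Let $m_0\le2$ be a median of $p$ under $Q$, and let $T=\|p-m_0\|_1\le1$. Then $\|p-1\|_1\le2T$, and we may assume $T>0$. Choose $f=(p-m_0)_+$ or $f=(m_0-p)_+$ so that $\|f\|_1\ge T/2$. For $k\ge0$ put
$$t_k=2^kT/8,\qquad f_k=\min\{(f-t_k)_+,t_k\}.$$
We have $\|f\|_1\le T/4+2\sum_kt_kQ(f>t_{k+1})$. Each $f_k$ vanishes on at least half the cube, so $\operatorname{Var}f_k\ge t_k^2Q(f>t_{k+1})/2$. Hence
$$T\le16\sum_k\operatorname{Var}(f_k)/t_k.\tag{10}$$

We always have $|D_bf_k|\le t_k$ and $\sum_k|D_bf_k|\le|D_bp|$. If $D_bf_k\ne0$, then $\min\{p^+,p^-\}\le2+2t_k$. If in addition $|v_b|\le\eta$, it follows that
$$|D_bf_k|\le4\eta(1+t_k)\le36\,\eta\,t_k/T .$$
Also $\|D_bf_k\|_1\le\delta\le8\delta t_k/T$. Inserting these bounds in (9) and (10), and using (7),
$$T\lesssim\frac VM+\frac{\eta+K^2\delta}T\sum_b\|D_bp\|_1\lesssim\frac g{M^2}+\frac{MK^{-3}g^2}T .$$
Thus $T\lesssim g/M^2$. ∎

### A.3 Proof of the upper bounds in Theorem 4

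Since $\varepsilon_h^*\le1$, we may assume $n\ge C_0D_h/\log^4d$, with $C_0=C_0(\alpha)$ large. Call the pilot sample *regular* if:

- for $h=1,2$: $\|\widehat F_i-F_i\|_\infty\le2^{-M-2}$ for all $i$;
- for $h=3$: $|\widehat P_i(a)-P_i(a)|\le\frac12\big(P_i(a)+1/(JM^4)\big)$ for all $i,a$.

The failure probability is at most $2d\exp(-n_04^{-M}/8)$ in the first case, by the Dvoretzky–Kiefer–Wolfowitz inequality. In the second it is at most $dJ^2M^4/n_0$, by Chebyshev's inequality. Both are at most $\alpha/2$.

Condition on a regular pilot sample. It suffices to prove two things: the conditional level is at most $\alpha/2$, and a conditional acceptance probability above $\alpha/2$ implies $d_{TV}(P,P^\otimes)\lesssim\sqrt{D_h/n}/\log^2d$. We use Chebyshev's inequality in the form
$$\Pr(T\le t)>\alpha/2\quad\Longrightarrow\quad ET\le t+\sqrt{2\operatorname{Var}(T)/\alpha}.\tag{11}$$

**Unknown directions or orders.** Norms of vectors and tensors are Euclidean. The features satisfy
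$$\|\xi_i\|\le M^2\sqrt m,\qquad\|E\,\xi_i\otimes\xi_i\|^2\lesssim m,\qquad\gamma_{ij}\lesssim\|\operatorname{Cov}(\xi_i,\xi_j)\|.\tag{12}$$
The first two follow from the definitions and regularity. For $h=2$, the third follows from Lemma (iv) and the symmetry of $s$.

For $h=3$, put $\bar s_i(a)=E[s(U_i)\mid X_i=a]$. Then $\gamma_{ij}$ is the bilinear form $\operatorname{Cov}(\xi_i,\xi_j)$ evaluated at the vectors $(\bar s_i(a)\sqrt{q_{ia}})_a$ and $(\bar s_j(a)\sqrt{q_{ja}})_a$. Their squared norms are at most $\frac32(Es(U_i)^2+1)$, which gives the third bound.

Let $\Phi=\|EW\|^2$, $\Sigma=\operatorname{Cov}(W)$ and $T=\langle\overline W_1,\overline W_2\rangle$. Then $\sum\gamma_{ij}^2\lesssim\Phi$, and
$$ET=\Phi,\qquad\operatorname{Var}T\le2\Phi\|\Sigma\|/n_0+\|\Sigma\|^2/n_0^2,$$
$$\|\Sigma\|^2\le\sum_{i\ne j,\ k\ne l}\|E\,Z_i\otimes Z_j\otimes Z_k\otimes Z_l\|^2 .$$
Under $P^\otimes$, only the terms with $\{i,j\}=\{k,l\}$ are nonzero. Thus $\|\Sigma\|\lesssim dm$ and $\Phi=0$, which gives the level for large $A$.

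Under $P$, each fourth-order tensor differs from its value under $P^\otimes$ by at most $CM^8m^2$ times the distance from independence of the margin on $\{i,j,k,l\}$. By Lemma (iii), this distance is at most a constant times the sum of the $\gamma$'s within that set. Consequently
$$\|\Sigma\|\lesssim dm+M^8m^2d\sqrt\Phi .$$
If the acceptance probability exceeds $\alpha/2$, then (11) gives $\Phi\lesssim(dm+\|\Sigma\|)/n$. Hence
$$\Phi\lesssim dm/n+M^{16}m^4d^2/n^2\lesssim dm/n,$$
because $m\le d^{9/10}$ and $n\ge d^3m/\log^4d$. Corollary 3 finishes the cases $h=2,3$.

**Known order.** For bounded $d$, the result follows from the case $h=2$. We therefore take $d$ large and use Algorithm 1. Put
$$\rho=d/\sqrt n\le\log^2d,\qquad b=2M^2,\qquad G_i=\sum_{j\ne i}EZ_iZ_j,\qquad G=\sum_iG_i .$$
The $Z_i$ are centred, satisfy $|Z_i|\le b$, and have uniformly bounded moments of each order. They are increasing functions of $(U,-U')$, hence associated. By Lemma (iv), $\Gamma_i\le2G_i$.

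Under $H_0$, each average in (a) has fourth moment $O(d^2/n^2)$, and $E|S|^{20}\lesssim d^{10}$. The average in (c) is centred and has variance $O(d^2/n)$. Markov's inequality and union bounds give the level for large $A$.

Suppose now that the acceptance probability exceeds $\alpha/2$.

*Step 1: consequences of acceptance.* We have $\operatorname{Var}(Z_i(S-Z_i))\lesssim b^2d(1+\max_jG_j)$. Applying (11) to (a) and solving for the maximum gives
$$\max_iG_i\lesssim\rho\,d^{-1/4}.\tag{13}$$
From (b), $\pi:=\Pr(|S|>H)\lesssim1/n$.

A sum of associated variables dominates, in convex order, the sum $S^\perp$ of independent variables with the same margins (Denuit et al., 2001). Let $\varphi(x)=x^4$ on $[-H,H]$, continued outside by its quadratic Taylor polynomials. Then $0\le\varphi(x)\le x^4$, and $6H^2x^2-\varphi(x)$ is convex. Therefore
$$E[S^4;|S|\le H]\le E(S^\perp)^4+6H^2G\lesssim d^2+d^{11/4}n^{-2/5}\lesssim d^2 .$$
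The variable $S^2\mathbf 1\{|S|\le H\}-\sum_iZ_i^2$ is at most the one averaged in (c), and its variance is $O(d^2)$. By (11),
$$E[S^2;|S|\le H]-\sum_iEZ_i^2\lesssim\rho.\tag{14}$$

If $b^2\rho\le1$, then $E[S^2;|S|>H]\le d^2b^2\pi\lesssim\rho$, so $G\lesssim\rho$. Theorem 2 with $g=C\rho$ then finishes the proof, since $2^{10M}\le d^{1/20}$. It remains to treat $n<d^2b^4$.

*Step 2: removing rare large values of $S$.* We condition on a few variables, following the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). Draw $L=\lceil d^{1/8}\rceil$ independent uniform indices $i_1,\dots,i_L$, and let $N$ be the set they form. With $t=d^{-1/32}$, put
$$\widehat S=\frac dL\sum_{k=1}^LZ_{i_k},\qquad\zeta=\widehat S\,\mathbf 1\{|\widehat S|>2td\},\qquad S_N=\sum_{i\in N}Z_i .$$

By Hoeffding's inequality, $|\widehat S-S|\le td$ except with probability $d^{-4}$. Outside that exception, $|S-\zeta|\le3td$. In addition $\zeta=0$ when $|S|\le H$, because $H\le td$. Taking expectations also over the indices, and using (14),
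$$E(S-\zeta)^2-\sum_iEZ_i^2\lesssim\rho+t^2d^2\pi+b^2d^{-2}\lesssim\rho,\qquad E|S_N\zeta|\lesssim Lb^2d/n\lesssim\rho.\tag{15}$$

For fixed indices, let $\mathcal F$ be generated by the coordinates in $N$ of both members of a pair, including their tie-breakers. Define
$$G'=\sum_{i\ne j,\ i,j\notin N}E\operatorname{Cov}(Z_i,Z_j\mid\mathcal F).$$
We use three facts:

- $E\operatorname{Var}(S-S_N\mid\mathcal F)\le E(S-S_N-\zeta)^2$;
- $(S-S_N-\zeta)^2-(S-S_N)^2=(S-\zeta)^2-S^2+2S_N\zeta$;
- $EZ_iZ_j\ge0$ for all $i,j$.

Together they give
$$G'\le E(S-\zeta)^2-\sum_iEZ_i^2+2E|S_N\zeta|+\sum_{i\notin N}E\big(E[Z_i\mid\mathcal F]\big)^2 .$$
By the Lemma and (13),
$$\beta(N,N^c)+\sum_{i\notin N}\beta(\{i\},N)\lesssim\rho\,d^{-1/8}.\tag{16}$$
The last sum in the bound for $G'$ is at most $Cb^2\sum_{i\notin N}\beta(\{i\},N)\lesssim\rho$. By (15), we can therefore fix indices for which $G'\lesssim\rho$.

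*Step 3: conclusion.* By Markov's inequality and (16), some value of $X_N$ gives a conditional law $P'$ of $X_{N^c}$ such that
$$\sum_{i\ne j}\operatorname{Cov}_{P'}(\xi_i,\xi_j)\lesssim\rho,\qquad d_{TV}(P',P_{N^c})+\sum_{i\notin N}d_{TV}(P'_i,P_i)\lesssim\rho\,d^{-1/8}.$$
The table $P'$ is MTP$_2$. The second bound is below $2^{-M-2}$ for large $d$, so Lemma (iv) applies to $P'$. It gives $\sum_i\Gamma_i(P')\le g:=C\rho$.

Delete the variables with $\Gamma_i(P')>2^{-10M}g$, of which there are at most $d^{1/20}$. Theorem 2 applies to the margin of $P'$ on the remaining set $R$. The triangle inequality then gives
$$d_{TV}(P_R,P_R^\otimes)\lesssim\rho/M^2+\rho\,d^{-1/8}.$$
By Lemma (iii) and (13), restoring the $O(d^{1/8})$ variables outside $R$ costs $O(\rho d^{-1/8})$. Thus $d_{TV}(P,P^\otimes)\lesssim\rho/\log^2d$. ∎

### A.4 Proof of the lower bounds in Theorem 4

If $d$ is bounded, so is $D_h$. Compare the uniform law on $\{\pm1\}^d$ with the density $1+\theta x_1x_2$, where $\theta=c/\sqrt n$. Their distance is $\theta/2$, and the chi-square divergence of the samples is $(1+\theta^2)^n-1$. A small $c$ proves the result.

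Now take $d$ large, and put
$$k=\lceil9\log_2d\rceil,\qquad N=2^k,\qquad\theta=\min\{10^{-4},\ c\,k^{-2}\sqrt{D_h/n}\},$$
where $c=c(\alpha)\le1$ will be small. Then $n\theta^2\le c^2D_h/k^4\le d^{3.9}$ and $e^{\theta k}\le d^{0.01}$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $n$ and $J$.

Identify the binary cube with the subsets of $\{1,\dots,d\}$, and give it the uniform measure $Q$. Call $x$ *central* if $\big||x|-d/2\big|\le d/k$. The noncentral points have measure at most $2e^{-2d/k^2}$.

**Step 1: a supermodular function.** Draw $N$ independent uniform $k$-subsets $A_1,\dots,A_N$, and let $Y(x)=\#\{a:A_a\subset x\}$. This function is supermodular, but a density proportional to $e^{\theta Y}$ can concentrate on very large sets. We truncate $Y$ while keeping supermodularity, in the spirit of the matroid construction of Balcan and Harvey (2011).

Let $r=0.502\,d$, $r'=0.505\,d$ and $u(y)=40|y|-Y(y)$. Define
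$$\bar u(x)=\min\Big\{40r,\ \min_{y\supset x,\ |y|\le r'}u(y)\Big\},\qquad f(x)=40|x|-\bar u(x),$$
where an empty minimum is $+\infty$.

For $|y|\le r'$, the variable $Y(y)$ is binomial with mean at most $1.01^k\le d^{1/4}$. A binomial variable with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. By a union bound, the event
$$\mathcal E=\{Y(y)\le d/1000\ \text{ for all }|y|\le r'\}$$
has probability $1-o(1)$.

We claim that $f$ is supermodular on $\mathcal E$. For distinct $i,j\notin x$ we must show
$$\bar u(x+i)+\bar u(x+j)\ge\bar u(x)+\bar u(x+i+j).$$
Since $\bar u$ is increasing and at most $40r$, this holds if a term on the left equals $40r$.

Otherwise, let $y$ and $y'$ be minimizers for $x+i$ and $x+j$. From $u(y)<40r$ we get $|y|<r+d/40000$. From $u(y')\le u(x+j)$ we get $|y'\setminus x|\le1+d/40000$. Hence $|y\cup y'|\le r'$. The sets $y\cap y'$ and $y\cup y'$ are thus admissible for $x$ and $x+i+j$, and submodularity of $u$ proves the claim.

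Put $F(x)=f(x)+f(x^c)$, and let $P$ have $Q$-density proportional to $e^{\theta F}$. On $\mathcal E$, this table is MTP$_2$ with uniform margins, and $0\le F\le80d$.

**Step 2: a simpler density.** Put $\overline Y(x)=Y(x)+Y(x^c)$ and $\widetilde F=\min\{\overline Y,k\}$. Let $w=e^{\theta\widetilde F}$, and let $\widetilde P$ have density $\tilde p=w/E_Qw$.

For $|x|\le r'$ we have $f(x)=\max\{40(|x|-r),f_0(x)\}$, where
$$f_0(x)=\max_{y\supset x,\ |y|\le r'}\big(Y(y)-40|y\setminus x|\big)\ge Y(x).$$
If $|y\setminus x|=l\ge1$, then $Y(y)-Y(x)$ is binomial with mean at most $2lkd^{-3/4}\le l\,d^{-1/2}/e$. So for integers $t\ge1$,
$$\Pr\big(f_0(x)-Y(x)\ge t\big)\le\sum_{l\ge1}d^{\,l}\,d^{-(40l+t)/2}\le2d^{-19-t/2}.\tag{17}$$
For central $x$, the variable $\overline Y(x)$ is binomial with mean at most $2e^2$. Hence $\Pr(\overline Y(x)>k)\lesssim d^{-19}$. With $x\sim Q$ independent of the sets, it follows that $\Pr(F\ne\widetilde F)\lesssim d^{-19}$.

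We also have $Ee^{2\theta F}\le Ee^{4\theta f}\lesssim1$. Indeed, Hoeffding's lemma gives $Ee^{160\theta(|x|-r)}\le1$, since $160\theta\le0.016$. Moreover,
$$E[e^{8\theta Y};|x|\le r']\le e^{e^2}+2e^{d^{1/4}-2d/k^2}.$$
By (17) and the Cauchy–Schwarz inequality, $E[e^{4\theta f_0};|x|\le r']\lesssim1$.

The mean value theorem and the Cauchy–Schwarz inequality now give
$$E\big[\mathbf 1_{\mathcal E}\,\|e^{\theta F/2}-e^{\theta\widetilde F/2}\|_2^2\big]\lesssim\theta^2d^2\,d^{-19/2}e^{\theta k}\le\theta^2d^{-7}.$$
Both functions have norm at least one, so the same bound holds after normalization. The subadditivity of squared Hellinger distance over independent observations yields
$$E[\mathbf 1_{\mathcal E}\,d_{TV}(P,\widetilde P)]=o(\theta),\qquad E[\mathbf 1_{\mathcal E}\,d_{TV}(P^n,\widetilde P^n)]=o(1).\tag{18}$$

Changing one set $A_a$ changes $\widetilde F$ by at most one, on a set of measure at most $4/N$. Denoting the resulting changes by $\Delta$, we have
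$$\|\Delta w\|_1+\|\Delta\tilde p\|_1\lesssim\theta e^{\theta k}/N,\qquad\|\tilde p-1\|_\infty\le\theta ke^{\theta k}.\tag{19}$$
By the Efron–Stein inequality, $E_Qw$ and $\|\tilde p-1\|_1$ have standard deviations $O(\theta d^{-4.4})$. Let $\bar w$ and $\bar p$ be the averages of $w$ and $\tilde p$ over the sets, and put $\bar z=E_Q\bar w\ge1$. Then
$$E\|\tilde p-w/\bar z\|_\infty\lesssim\theta d^{-4}.\tag{20}$$

**Step 3: the average density is almost quadratic.** Put $\chi(t)=2^k\prod_{l<k}(t-l)/(d-l)$ and $v=|x|-d/2$. The mean of $\overline Y(x)$ is
$$\mu(v)=\chi(d/2+v)+\chi(d/2-v).$$
In the central range, $\chi$ is convex and $|\chi^{(j)}|\lesssim(k/d)^j$ for $j\le4$. Also $\chi(d/2)=1-o(1)$. Thus, for central $x$,
$$1\le\mu(v)\le2e^2,\qquad\mu(v)=\mu(0)+\chi''(d/2)\,v^2+O((kv/d)^4).$$
Removing the truncation at $k$ gives
$$\bar w(x)=\big(1+(e^\theta-1)\mu(v)/N\big)^N+O(\theta d^{-9}).$$

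Expand in $\mu$, use $E_Qv^8\lesssim d^4$, and bound the noncentral points by their measure. We obtain constants $c_0=1+O(\theta)$ and $|c_1|\lesssim\theta k^2/d^2$ such that
$$\|\bar w-c_0-c_1v^2\|_2\lesssim\theta k^4/d^2 .$$
In particular $\bar z\lesssim1$. The function $\bar p$ is invariant under permutations and complementation. By (20), in $\pm1$ coordinates,
$$\bar p=1+a\sum_{i<j}x_ix_j+R,\qquad|a|\lesssim\frac{\theta k^2}{d^2},\qquad\|R\|_2\lesssim\frac{\theta k^4}{d^2},\tag{21}$$
where $R$ is orthogonal to all polynomials of degree at most two.

For central $x$, each of the values $\overline Y(x)=0$ and $\overline Y(x)=1$ has probability bounded below. Hence $E|w(x)-\bar z|\gtrsim\theta$. By (20), $E\|\tilde p-1\|_1\gtrsim\theta$. The variance bound and (18) show that, for an absolute constant $c'>0$,
$$\Pr\big(\mathcal E\ \text{ and }\ d_{TV}(P,Q)\ge c'\theta\big)=1-o(1).\tag{22}$$

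**Step 4: hiding the order.** Let $J'=1$ for $h=1,2$ and $J'=\lfloor J/2\rfloor$ for $h=3$. Use only the categories $1,\dots,2J'$. For $1\le t\le J'$, put $\sigma_i(2t)=-\sigma_i(2t-1)$. This value is $+1$ if $h=1$, and an independent fair sign otherwise.

Compose the densities above with $(\sigma_1,\dots,\sigma_d)$. They become densities relative to the uniform law $Q'$ on $\{1,\dots,2J'\}^d$, and all distances are preserved. On $\mathcal E$, the table obtained from $P$ belongs to $\mathcal M_h$, and the product of its margins is $Q'$.

Take two independent draws of the sets and signs, and put
$$I=E_{Q'}\big[(\tilde p\circ\sigma-1)(\tilde p'\circ\sigma'-1)\big],\qquad\omega_i=E_{Q'}[\sigma_i\sigma_i'].$$
The chi-square divergence of the mixture of the laws $\widetilde P^n$ from $Q'^n$ is $E(1+I)^n-1\le Ee^{nI}-1$.

Given the signs, (19) shows that changing one of the $2N$ sets changes $I$ by $O(\theta^2ke^{2\theta k}/N)$. The bounded differences inequality, in its exponential moment form, gives
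$$E[e^{nI}\mid\sigma,\sigma']\le\exp\big\{nE[I\mid\sigma,\sigma']+Cn^2\theta^4k^2e^{4\theta k}/N\big\}.$$
The last term is $o(1)$, since $N\ge d^9$. By (21) and the orthogonality of distinct monomials,
$$nE[I\mid\sigma,\sigma']\le na^2\sum_{i<j}\omega_i\omega_j+n\|R\|_2^2\le Cc^2\,\frac{D_h}{d^4}\Big(\sum_i\omega_i\Big)^2+o(1).$$

For $h=1$, we have $D_1d^{-4}(\sum_i\omega_i)^2=1$. For $h=2,3$, the sum $J'\sum_i\omega_i$ consists of $dJ'$ independent fair signs. Thus $D_hd^{-4}(\sum_i\omega_i)^2\le3\Omega^2$, where $\Omega$ is a standardized sum of signs. Such a sum satisfies $Ee^{t\Omega^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. In all three cases, the chi-square divergence is $O(c^2)+o(1)$.

Finally, condition the prior on the event in (22), and use (18) to return from $\widetilde P$ to $P$. The resulting prior is supported on alternatives in (2) with $\varepsilon=c'\theta$. For small $c$ and large $d$, its sample law is at total variation distance less than $1-2\alpha$ from $Q'^n$. No test can then have both error probabilities at most $\alpha$. Hence $\varepsilon_h^*\ge c'\theta$, which is the lower bound in (3). ∎
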